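# Can DQN Fail on Almost Every MDP?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalan and Thoppe observed numerically that, on random Markov decision processes (MDPs), the Deep Q-Network (DQN) often ends with a worse policy than it started with. For linear DQN, they gave one two-state MDP and a matching feature matrix for which the worst policy is learned. We show that no such matching is needed: a single feature matrix, fixed before the MDP is drawn, can make linear DQN fail on almost every large MDP of their random model. We also determine exactly how severe this failure can be. Suppose there are $S$ states, $A\to\infty$ actions and $d$ features, with $(d-1)\log A/S\to\kappa$. In normalized units, the initial policy has value $1/2$ and the optimal policy has value $1$. The infimum of the values to which fixed features can drive linear DQN is then an explicit number $x_\kappa\in[e^{-\kappa-1},e^{-\kappa}/2]$. A second construction shows that tuning is no cure. On almost every MDP, its long-run average value is a fixed amount below $1/2$, for every initialization and all admissible stepsize, replay and target-network parameters.

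## 1 Introduction

DQN [1] combines Q-learning with function approximation, $\epsilon$-greedy exploration, experience replay and a target network. Gopalan and Thoppe [2] asked whether it at least improves on its initial policy, and gave two kinds of negative evidence. In an experiment on MDPs with independent uniform rewards and transition weights, more than half of the runs degraded the policy. For linear DQN, their differential-inclusion analysis revealed a two-state example in which the algorithm finds the worst policy.

There is a gap between these findings. The experiment fixes an architecture and then draws the MDP, whereas the example chooses the features and the MDP together. The difference matters, because on a large random MDP a policy chosen without seeing the MDP has an average value. To do worse than average, an algorithm must extract information about the rewards and then use it against itself.

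This leaves three questions about linear DQN. (1) Can one feature matrix make it degrade its policy on almost every MDP? (2) How bad can the final policy be, for a given number of features? (3) Can tuning or a better initialization always prevent such a failure?

**Key contributions**: We answer these questions for the algorithm and the random MDP model of [2], as the number of states grows.

1. *Failure on almost every MDP*: We construct features under which linear DQN scans a long list of policies and is stopped by a bad one. For a sufficiently small feature scale, the policy deteriorates with probability tending to one.

2. *The exact extent of the failure*: Theorem 4 identifies the infimum $x_\kappa$ of the attainable final values, with a lower bound that holds for every feature matrix. For $S=A=N$, about $N\log(1/\delta)/\log N$ features suffice to end within $\delta$ of the worst value among all policies. With $o(N/\log N)$ features, the value cannot change by a constant.

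3. *Failure that tuning cannot remove*: Theorem 7 gives features for which, on almost every MDP, the iterates are bounded and the long-run average value is below that of a random policy. This holds even if the initialization, stepsizes, replay and target network are chosen with full knowledge of the MDP.

**Related work**: Policy oscillation under greedification is classical [3, 4]. Young and Sutton [5] showed that it can be accompanied by convergence to the worst policy. Their examples and that of [2] are the closest earlier results. Later work established boundedness of linear Q-learning under suitable softmax-type exploration [6, 7]. Lim and Lee [8] studied how the solutions of the projected Bellman equation depend on $\epsilon$, and Mehta and Meyn [9] showed that there can be several solutions even when $Q^*$ is representable. These counterexamples all pair a particular MDP with particular features. We know of no earlier proof that fixed features cause deterioration on most MDPs of a natural random model.

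We borrow three ideas. Our count of greedy policies adapts the compression argument of Daniely and Shalev-Shwartz [10]. The equation for $x_\kappa$ balances entropy against a large-deviation rate, as in Derrida's random energy model [11]. Our control of the noise is a lock-in argument in the style of Borkar [12].

## 2 Preliminaries

We first recall the algorithm and then describe the random MDPs.

### 2.1 Linear DQN with $\epsilon$-greedy Exploration

Consider an MDP with a state space $\mathcal S$ of size $S$, actions $\mathcal A=\{1,\dots,A\}$, kernel $P$ and rewards $r(s,a)$. Fix $\gamma\in[0,1)$ and $\epsilon\in(0,1)$, and let $p=1-\epsilon$. A feature matrix $\Phi\in\mathbb R^{SA\times d}$ has rows $\phi^T(s,a)$. The greedy policy of $\theta$ plays the smallest maximizer of $\phi^T(s,\cdot)\theta$ at each $s$. Let $\Pi(\Phi)$ be the set of all such policies.

We use the model of [2]:
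$$
\begin{aligned}
\theta_{n+1}&=\theta_n+\alpha_n\Big[r(s_n,a_n)+\gamma\max_{a}\phi^T(s_n',a)\theta_n^--\phi^T(s_n,a_n)\theta_n\Big]\phi(s_n,a_n),\\
\theta^-_{n+1}&=\theta_n^-+\tau_n\zeta_{n+1}(\theta_n-\theta_n^-).
\end{aligned}\tag{1}
$$
The $\zeta_n$ are independent Bernoulli variables with mean $\Delta\in(0,1]$. Let $\pi_n$ be the greedy policy of $\theta_n$. At time $n$, a lag $k\in\{0,\dots,\ell\}$ is drawn from a replay distribution $\mu$. The pair $(s_n,a_n)$ is then drawn from the stationary state-action distribution of the $\epsilon$-greedy version of $\pi_{n-k}$, and $s'_n\sim P(\cdot|s_n,a_n)$. All draws use fresh randomness.

Both stepsize sequences lie in $(0,1]$, have infinite sum, and have finite sum of squares. Further, $(\alpha_n)$ is non-increasing and $\alpha_n/\tau_n\to0$. A *configuration* is a choice of $(\alpha_n),(\tau_n),\Delta,\ell,\mu$ and of the possibly random initial vectors $\theta_0^-,\theta_0,\dots,\theta_{-\ell}$. It may depend on $S$.

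### 2.2 Random MDPs

As in the experiment of [2], let all $r(s,a)$ and $U(s,a,s')$ be independent and uniform on $[0,1]$, and let
$$P(s'|s,a)=\frac{U(s,a,s')}{\sum_{s''}U(s,a,s'')}.$$
For a deterministic policy $\pi$ with value function $V^\pi$, define
$$J(\pi)=\frac{1-\gamma}{S}\sum_sV^\pi(s)\in[0,1],\qquad R(\pi)=\frac1S\sum_sr(s,\pi(s)).$$

We let $S\to\infty$, allow $A$ and $d$ to depend on $S$, and assume throughout that $\log A=O(S)$. "With high probability" (w.h.p.) means with probability tending to one. An $o(1)$ term is bounded by a deterministic sequence that vanishes as $S\to\infty$ and does not depend on the time $n$ or the configuration.

Let $P_\pi$ and $P_\pi^\epsilon$ be the state transition matrices of $\pi$ and of its $\epsilon$-greedy version. Let $\omega_\pi/S$ be the stationary distribution of $P^\epsilon_\pi$, and let $\bar P=\mathbf 1\mathbf 1^T/S$.

**Lemma 1.** *Let $\Pi$ be a fixed set of policies with $\log|\Pi|=O(S)$. There is a constant $C$ such that, w.h.p., all transition probabilities are at most $C/S$ and every $\pi\in\Pi$ satisfies*
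$$\|P^\epsilon_\pi-\bar P\|_2\le \frac C{\sqrt S},\qquad \|\omega_\pi-\mathbf 1\|_2\le C,\qquad \frac\epsilon3\le\omega_\pi\le C,\qquad |J(\pi)-R(\pi)|\le \frac C{\sqrt S}.$$

In particular, a policy independent of the MDP has $J=1/2+o(1)$ w.h.p. The policy that maximizes immediate rewards is independent of $P$. Conditioning on $r$ therefore shows that the optimal value is $1-o(1)$ w.h.p. when $A\to\infty$.

For $x\in(0,1/2]$, let
$$I(x)=\sup_{\lambda>0}\Big[-\lambda x-\log\frac{1-e^{-\lambda}}{\lambda}\Big].$$
This function decreases strictly and continuously from $\infty$ to $0$. By Cramér's theorem [13], the probability that the mean of $m$ independent uniform variables is at most $x$ is bounded by $e^{-mI(x)}$, and equals $e^{-mI(x)+o(m)}$ as $m\to\infty$. For $\kappa\ge0$, define $x_\kappa$ by
$$I(x_\kappa)=\kappa.$$
Taking $\lambda=1/x$ gives $I(x)\ge\log(1/x)-1$. The inequality $\int_0^1e^{-\lambda u}du\ge 2xe^{-\lambda x}$ gives $I(x)\le\log(1/(2x))$. Hence $e^{-\kappa-1}\le x_\kappa\le e^{-\kappa}/2$.

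## 3 Key Contributions: Fixed Features That Fail on Almost Every MDP

We describe our main construction, show that it is optimal, and then turn to arbitrary configurations. All proofs are in Section 4.

### 3.1 Our Construction

Suppose that
$$A\to\infty\qquad\text{and}\qquad (d-1)\log A/S\to\kappa.\tag{2}$$
In this subsection, $0<\kappa<\infty$ and $x\in(x_\kappa,1/2)$ is fixed.

The idea is to give all actions in a group of states almost the same estimated value. This estimate rises from near zero, as in policy evaluation, and we lay many thin greedy regions across its path. A policy with high rewards pushes the estimate on into the next region, so that policy is abandoned. A policy with low rewards holds the estimate back, so it is retained.

**Step 1 (groups).** Partition $\mathcal S$ into a set $\mathcal S_0$ of size $m_0=\lceil\sqrt S\rceil$ and groups $\mathcal S_1,\dots,\mathcal S_{d-1}$ whose sizes $m_g$ differ by at most one. By (2), $m_g=(1+o(1))\log A/\kappa\to\infty$ for $g\ge1$. Define the constants
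$$y_*=px+\frac\epsilon2,\qquad v_*=\frac{y_*}{1-\gamma},\qquad z_*=\frac12+\gamma v_*,\qquad t=\frac{v_*}{z_*},\qquad\Lambda=\frac{50}t.$$
They satisfy
$$(1-t)z_*=\tfrac12-y_*>0,\qquad(1-\gamma t)z_*=\tfrac12,\tag{3}$$
so $0<t<1$. Let $t_i=t+i/(AS^2)$.

**Step 2 (features).** For $\theta=(\theta(0),\dots,\theta(d-1))$, introduce the coordinates $u=(z,v_1,\dots,v_{d-1})$, where
$$z=\sqrt{\Lambda S/m_0}\;\theta(0),\qquad v_g=\sqrt{S/m_g}\;\theta(g).$$
For $s\in\mathcal S_0$, set $\phi^T(s,a)\theta=z$. If $s$ is the $j$-th state of $\mathcal S_g$ with $g\geq 1$, set
$$\phi^T(s,a)\theta=v_g+\frac1{AS}\sum_{a'=1}^{a-1}\big(v_g-t_{(a'-1)m_g+j}\,z\big).\tag{4}$$
The rows with $a=1$ show that $\Phi$ has full column rank.

Let $N_g=(A-1)m_g$. The thresholds $t_1,\dots,t_{N_g}$ lie in $(t,t+1/S]$. They cut the line into *cells*
$$\mathcal C_0=(-\infty,t_1],\qquad \mathcal C_i=(t_i,t_{i+1}]\quad(0<i<N_g),\qquad\mathcal C_{N_g}=(t_{N_g},\infty).$$
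If $z>0$, the terms $v_g-t_{(a'-1)m_g+j}z$, $1\le a'<A$, decrease with $a'$. The greedy action is then one plus the number of positive terms. So the cell containing $v_g/z$ determines the greedy policy on $\mathcal S_g$, and:

- in cell $(a-1)m_g$, every state of the group plays action $a$;
- the policies of adjacent cells differ in exactly one state.

**Step 3 (mean dynamics).** Run (1) with the features $c\Phi$, where $c>0$. Let $u_n$ and $u_n^-$ be the coordinates of $c\theta_n$ and $c\theta_n^-$. With $\eta_n=c^2\alpha_n$, we can write
$$u_{n+1}=u_n+\eta_n(F_n+M_{n+1}),$$
where $F_n$ is the mean update given the MDP and the past, and $M_{n+1}$ is a martingale difference.

Let $R_g(\pi)$ be the mean of $r(s,\pi(s))$ over $\mathcal S_g$, and let $\bar r_g$ be the mean of $r$ over $\mathcal S_g\times\mathcal A$. Define
$$\bar v_n=\sum_{g\ge1}\frac{m_gv_{g,n}}{S-m_0},\qquad e_n=\frac12+\gamma\bar v_n-z_n,\qquad y_{g,n}=p\sum_k\mu_kR_g(\pi_{n-k})+\epsilon\bar r_g,$$
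and let $B=[-1/4,\,2/(1-\gamma)]^d$.

**Lemma 2.** *W.h.p., the MDP has the following property. Whenever $u_n,u_n^-\in B$ and $\|u_n-u_n^-\|_\infty\le1/S$, the coordinates of $F_n$ satisfy, uniformly in $g\ge1$,*
$$F_n^0=\Lambda e_n+o(1),\qquad F_n^g=y_{g,n}+\gamma\bar v_n-v_{g,n}+o(1).\tag{5}$$

### 3.2 The Worst Value Attainable with $d$ Features

The matching lower bound comes from counting greedy policies.

**Lemma 3.** *Every $\Phi\in\mathbb R^{SA\times d}$ satisfies $|\Pi(\Phi)|\le1+2d\sum_{j=0}^{d-1}\binom SjA^j$.*

**Theorem 4 (Main Result).** *Suppose (2) holds with $0\le\kappa<\infty$.*

1. *For any deterministic $\Phi$ with $d$ columns, w.h.p. every $\pi\in\Pi(\Phi)$ satisfies*
$$x_\kappa-o(1)\le J(\pi)\le1-x_\kappa+o(1).$$

2. *Let $\kappa>0$ and $x\in(x_\kappa,1/2)$, and let $\Phi$ be the deterministic matrix of Section 3.1. Take any configuration independent of the MDP. There is a $c_0>0$, depending on $S$ and the configuration but not on the MDP, such that the following holds for each $c\in(0,c_0]$. W.h.p. over the MDP and the run, linear DQN with features $c\Phi$ has bounded iterates and*
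$$J(\pi_0)=\tfrac12+o(1),\qquad\limsup_{n\to\infty}|J(\pi_n)-x|=o(1).$$

**Remark 5.** Scaling $\Phi$ changes neither the function class nor the projected Bellman equation. It is equivalent to keeping $\Phi$ and using the stepsizes $c^2\alpha_n$ with initial weights scaled by $c$. Part 2 therefore describes training with small stepsizes from small weights. Its conclusion covers every policy visited from some time on, so it applies even when the algorithm chatters.

Taking $\kappa=\log(1/\delta)$ and $x=3\delta/4$ in part 2, and $\kappa=0$ in part 1, gives the following.

**Corollary 6.** *Let $S=A=N$ and $\delta\in(0,1/2)$. For any configuration independent of the MDP, there are $\lceil N\log(1/\delta)/\log N\rceil$ fixed features with which, w.h.p., $J(\pi_0)=1/2+o(1)$ and $J(\pi_n)\le\delta$ for all large $n$. With any $o(N/\log N)$ fixed features, w.h.p. $J(\pi_n)=1/2+o(1)$ for all $n$.*

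### 3.3 Failure under Every Configuration

Theorem 4 leaves open whether a tuned run can always escape. Our second result shows that it cannot. It also allows a fixed number of actions.

**Theorem 7.** *Let $A\ge3$. There are a constant $\beta>0$ and deterministic full-column-rank matrices $\Phi$ with at most $S$ columns such that, w.h.p., the MDP has the following property. For every configuration, almost surely (a.s.), $\sup_n\|\theta_n\|<\infty$ and*
$$\limsup_{N\to\infty}\frac{\sum_{n<N}\alpha_nJ(\pi_n)}{\sum_{n<N}\alpha_n}\le\frac12-\beta.$$

**Remark 8.** Here $\Phi$ does not depend on the configuration, and the configuration may depend on the MDP. The margin $\beta$ depends only on $\gamma$, $\epsilon$ and the bound on $\log A/S$. In exchange for this uniformity, the margin is small and the conclusion concerns a time average.

## 4 Proofs

We prove Theorem 4 in Section 4.1, Theorem 7 in Section 4.2, and all lemmas in Section 4.3. Both theorems use the following two facts, which require no continuity of the drift.

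**Lemma 9.** *Let $X_{n+1}=X_n+\eta_nf_n+\xi_n$ be a real sequence with $\eta_n\ge0$.*

1. *Let $X_{n_0}\le b$ and $w>0$. Suppose that, for $n_0\le i\le n<N$, we have $|X_{n+1}-X_n|\le w/2$ and $|\sum_{j=i}^n\xi_j|\le w/2$, and that $f_n\le0$ whenever $X_n\in(b,b+w]$. Then $X_n\le b+w$ for $n_0\le n\le N$.*

2. *Suppose $(X_n)$ is bounded, $X_{n+1}-X_n\to0$, $\sum\xi_n$ converges and $\sum\eta_n=\infty$. Let $\mathcal I$ be an open interval. Suppose that, over all large $n$ with $X_n\in\mathcal I$, the terms $f_n$ have one sign and are bounded away from zero. Then $(X_n)$ has no limit point in $\mathcal I$.*

**Lemma 10.** *Let $Z_0=1$ and $Z_{n+1}=(1-\tau_n\zeta_{n+1})Z_n+\alpha_n$. Then $Z_n\to0$ a.s.*

Lemma 10 controls the lag $D_n=\theta_n^--\theta_n$ of the target network, because
$$D_{n+1}=(1-\tau_n\zeta_{n+1})D_n-(\theta_{n+1}-\theta_n).\tag{6}$$

### 4.1 Proof of the Main Result (Theorem 4)

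**Part 1.** By (2), $d=o(S)$. Lemma 3 then gives $|\Pi(\Phi)|\le e^{(\kappa+o(1))S}$. For fixed $x'\in(0,x_\kappa)$, each policy has $R(\pi)\le x'$ with probability at most $e^{-SI(x')}$, and $I(x')>\kappa$. A union bound shows that, w.h.p.,
$$R(\pi)\ge x_\kappa-o(1)\qquad\text{for all }\pi\in\Pi(\Phi).\tag{7}$$
The upper bound follows from the symmetry $r\mapsto1-r$. Lemma 1 transfers both bounds to $J$.

**Part 2.** The claim about $\pi_0$ holds because $\pi_0$ is independent of the MDP. For the rest, we first fix high-probability events for the MDP and the noise, and then follow the iterates in four steps. Throughout, $S$ is large.

*The MDP.* Let
$$y_\kappa=px_\kappa+\epsilon/2,\qquad\nu=(1-\gamma)(y_*-y_\kappa)/6,$$
so that $x_\kappa<x_\kappa+\nu<x$. Call a group $g\ge1$ *good* if:

- both $\bar r_g$ and the mean of $r(s,1)$ over $\mathcal S_g$ are within $m_g^{-1/4}$ of $1/2$;
- for some $a\in\{2,\dots,A-1\}$, the mean of $r(s,a)$ over $\mathcal S_g$ is at most $x_\kappa+\nu$.

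The first condition has probability $1-o(1)$ by Hoeffding's inequality. By Cramér's theorem, each action satisfies the second with probability $A^{-I(x_\kappa+\nu)/\kappa+o(1)}$, independently of the others. Since $I(x_\kappa+\nu)<\kappa$, some action does so with probability $1-o(1)$.

By Markov's inequality, w.h.p. all but $o(S)$ states lie in good groups. Fix an MDP with this property for which (7) and the conclusions of Lemma 1 (for $\Pi(\Phi)$) and Lemma 2 hold. For each good group, choose an action $a$ as above and let $i_g=(a-1)m_g$. The cell $\mathcal C_{i_g}$ will act as a barrier.

*The noise.* Let $h=1/(AS^3)$, and let $T$ be the first time at which $u_n\notin B$. Let $\Omega$ be the event that, in the sup norm:

- the $u$-coordinates of all initial vectors have norm at most $h/4$;
- for $n<T$ and $k\le\ell$, the vectors $u_{n+1}-u_n$, $u_n-u_{n-k}$ and $u_n-u_n^-$ have norm at most $h$;
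- the series $\sum_{n<T}\eta_nM_{n+1}$ converges, and every sum of consecutive terms has norm at most $h$.

The first condition has probability tending to one as $c\to0$. Given it, $u_n^-\in B$ for $n<T$ by convexity. For such $n$, both $F_n+M_{n+1}$ and $M_{n+1}$ are bounded by a number $K_S$ that depends on neither $c$ nor the MDP. Each step therefore has norm at most $c^2K_S\alpha_n$, and (6) gives
$$\|u_n-u_n^-\|_\infty\le h/2+c^2K_S\sup_jZ_j.$$
The supremum is a.s. finite by Lemma 10, and its law depends only on the configuration.

Each coordinate of the stopped noise series is a martingale with variance at most $c^4K_S^2\sum\alpha_n^2$. Doob's inequality and the martingale convergence theorem now give a $c_0$, independent of the MDP, such that $\mathbb P(\Omega)\ge1-1/S$ for $c\le c_0$. We work on $\Omega$, where (5) holds for all $n<T$.

*Step 1: boundedness and the initial phase.* Recall that $0\le y_{g,n}\le1$. By (5), for $n<T$, any coordinate exceeding $2/(1-\gamma)-1/2$ has negative drift, and any coordinate below $-(1+\gamma)/8$ has positive drift. Applying Lemma 9(1) to each face of $B$ gives $T=\infty$.

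Let $n_0$ be the first time at which $z_n\ge1/4$ or $\max_g|v_{g,n}|\ge t/8$. For $n<n_0$, we have $e_n\ge1/8$, so $F_n^0\ge\Lambda/10$. We also have $|F_n^g|\le2$. Hence $n_0$ is finite and
$$\sum_{n<n_0}\eta_n\le\frac{10}\Lambda\Big(\frac14+3h\Big)\le\frac3\Lambda,\qquad|v_{g,n_0}|\le\frac6\Lambda+2h<\frac t8.$$
Consequently,
$$\tfrac14\le z_{n_0}\le\tfrac14+h,\qquad e_{n_0}>0,\qquad v_{g,n_0}<tz_{n_0}\quad\text{for all }g.\tag{8}$$

*Step 2: no good group crosses its barrier.* Let $w=1/(24AS^2)$. We claim that, for all $n\ge n_0$,
$$\tfrac18\le z_n\le z_*+\nu,\tag{9}$$
$$\Lambda e_n\ge-\gamma(y_*-y_\kappa)-3\nu,\tag{10}$$
$$v_{g,n}-t_{i_g}z_n\le2w\quad\text{for every good }g.\tag{11}$$
Suppose these hold for $n_0\le n<N$. For each inequality, we exhibit a strip along its boundary in which the drift points inward. The strips are much wider than $h$, and by (8) the point $u_{n_0}$ lies on the inner side of each. Lemma 9(1) then gives (9)–(11) at time $N$, and induction proves the claim.

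The remaining groups contain $o(S)$ states and $u_n\in B$. So (11), (9) and (3) imply
$$\bar v_n\le tz_n+o(1)\le v_*+\nu+o(1),\qquad e_n\le(1-\gamma t)(z_*-z_n)+o(1).\tag{12}$$

Consider (9). If $z_n<3/16$, then $e_n\ge1/16$ and so $F_n^0>0$. If $z_n>z_*+\nu/2$, then $F_n^0<0$ by (12).

Consider (10). By (7), the size-weighted mean of the $y_{g,n}$ is at least $y_\kappa-o(1)$. The quantity $e_n$ is an affine function of $u_n$. By (5) and (12), its drift is at least
$$\gamma\big(y_\kappa-(1-\gamma)\bar v_n\big)-\Lambda e_n-o(1)\ \ge\ -\gamma(y_*-y_\kappa)-\nu-\Lambda e_n-o(1).$$
This is positive when $\Lambda e_n<-\gamma(y_*-y_\kappa)-2\nu$.

Finally, consider (11), and suppose $v_{g,n}-t_{i_g}z_n\in(w,2w]$. The cell $\mathcal C_{i_g}$ has length $24w$, while $z_n\ge1/8$ and $h=o(w)$. Hence $v_{g,n-k}/z_{n-k}\in\mathcal C_{i_g}$ for every $k\le\ell$. All replayed policies thus play the low-reward action throughout $\mathcal S_g$, which gives $y_{g,n}\le y_\kappa+\nu+o(1)$.

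Also, $v_{g,n}=tz_n+o(1)$. Substituting $\gamma\bar v_n=e_n+z_n-1/2$ and $t\Lambda=50$ into (5), we get
$$
\begin{aligned}
F_n^g-t_{i_g}F_n^0&=y_{g,n}-\tfrac12+(1-t)z_n-49e_n+o(1)\\
&\le y_\kappa-y_*+2\nu+\frac{49}\Lambda\big(\gamma(y_*-y_\kappa)+3\nu\big)+o(1)\\
&\le-(1-\gamma)(y_*-y_\kappa)+5\nu+o(1)\\
&=-\nu+o(1)<0.
\end{aligned}
$$
The second line uses (3), (9) and (10), and the third uses $\Lambda>49$. This proves the claim.

*Step 3: the estimates settle.* Let $\underline v=\liminf_n\bar v_n$ and $b=1/2+\gamma\underline v\ge1/4$. By (5) and Lemma 9(2),
$$\liminf_nz_n\ge b-o(1).$$

Let $g$ be good. If $n$ is large and $v_{g,n}$ is below $tb$ by more than a suitable $o(1)$ term, then $v_{g,n-k}/z_{n-k}\in\mathcal C_0$ for all $k\le\ell$. In that case $y_{g,n}=1/2+o(1)$, and so $F_n^g\ge(1-t)b-o(1)>0$. Lemma 9(2) gives
$$\liminf_nv_{g,n}\ge tb-o(1).$$
Averaging over groups yields $\underline v\ge t/2+\gamma t\underline v-o(1)$. By (3), $\underline v\ge v_*-o(1)$, and hence $b\ge z_*-o(1)$.

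In the other direction, (12) and Lemma 9(2) give $\limsup_nz_n\le z_*+o(1)$. Combining these bounds with (11), for all large $n$ and all good $g$ we have
$$z_n=z_*+o(1),\qquad v_{g,n}=v_*+o(1),\qquad\bar v_n=v_*+o(1),\qquad e_n=o(1).\tag{13}$$

*Step 4: the late policies have value close to $x$.* Fix a good $g$, and let $\chi_n=v_{g,n}/z_n$ for $n\ge n_0$. Since $u_n\in B$ and $z_n\ge1/8$, Taylor's formula gives $\chi_{n+1}=\chi_n+\eta_nf_n+\xi_n$, where $f_n=(F_n^g-\chi_nF_n^0)/z_n$.

For fixed $S$, the term $\xi_n$ is a martingale difference of size $O(\eta_n)$ plus a remainder of size $O(\eta_n^2)$. Restricting the martingale to the times at which $n<T$ and $z_n\ge1/8$ makes it bounded in $L^2$. Thus $\sum\xi_n$ converges a.s. on $\Omega$. By (5) and (13), for large $n$,
$$f_n=\frac p{z_n}\Big(\sum_k\mu_kR_g(\pi_{n-k})-x+\text{error}\Big),\qquad|\text{error}|\le\delta_S,$$
where $\delta_S>0$ is deterministic and tends to zero.

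Suppose the policy of a cell $\mathcal C_i$ satisfies $|R_g-x|>2\delta_S+1/m_g$. The values of $R_g$ in adjacent cells differ by at most $1/m_g$. So, on $\mathcal C_i$ and its neighbors, $R_g-x$ has one sign and magnitude above $2\delta_S$.

Because $\chi_n-\chi_{n-k}\to0$, Lemma 9(2) applies on an open interval containing the closure of $\mathcal C_i$. The bounded sequence $(\chi_n)$ therefore visits $\mathcal C_i$ only finitely often.

There are finitely many cells and groups. Hence, for all large $n$, $R_g(\pi_n)=x+o(1)$ in every good group. It follows that $R(\pi_n)=x+o(1)$, and Lemma 1 gives $J(\pi_n)=x+o(1)$. $\blacksquare$

### 4.2 Proof of Failure under Every Configuration (Theorem 7)

We make a small fraction of the states chatter between two actions, whatever the initialization. The rewards determine the chattering frequencies, and the features bias these frequencies toward the worse action.

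*Step 1: the features.* Let $q=\epsilon/A$ and $z_\circ=1/(2(1-\gamma))$. Put $k_2=1+p$, and $k_a=1$ for $a\ne2$. Let $b_1=b_2=b$, where $b$ is a large constant chosen below. Define $b_3=\dots=b_A<0$ by
$$-q\sum_ak_ab_a=pb+1.$$
Since $q(A-2)\ge\epsilon/3$, the $b_a$ are bounded uniformly in $A$.

Fix $\mathcal W\subset\mathcal S$ with $|\mathcal W|=\lfloor\rho S\rfloor$, where $\rho$ is a small constant chosen after $b$. Write $\theta=(z,\theta_{\mathcal W})$, and let $v(s)=\sqrt S\,\theta(s)$ for $s\in\mathcal W$. Define
$$\phi^T(s,a)\theta=\begin{cases}z,&s\notin\mathcal W,\\(\gamma+b_a/z_\circ)z+k_av(s),&s\in\mathcal W.\end{cases}$$
This $\Phi$ has full column rank, and $\Pi(\Phi)\subseteq\{1,2,3\}^{\mathcal S}$. Outside $\mathcal W$, the greedy action is always $1$. If $z>0$, the greedy action at $s\in\mathcal W$ is $1$ when $v(s)\le0$ and $2$ when $v(s)>0$.

For $s\in\mathcal W$ and $i\in\{1,2\}$, let
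$$H_i(s)=pk_i\big(r(s,i)-b\big)+q\sum_ak_a\big(r(s,a)-b_a\big).$$
Then
$$H_1(s)=1+pr(s,1)+q\sum_ak_ar(s,a)\in[1,3],$$
$$H_1(s)-H_2(s)=p\big(pb+r(s,1)-(1+p)r(s,2)\big).$$
In particular, $H_2(s)\le-1$ for large $b$. Define
$$\lambda(s)=\frac{H_1(s)}{H_1(s)-H_2(s)}\in(0,1),\qquad G(s)=r(s,2)-r(s,1).$$
The rewards are independent with variance $1/12$, so $\mathbb E[H_1(s)G(s)]=-p(1-q)/12$. Therefore, uniformly in $A$,
$$\mathbb E[\lambda(s)G(s)]=-\frac{1-q}{12pb}+O(b^{-2}).$$
As $q\le1/3$, we can fix $b$ so that this is at most $-\beta_0$, where $\beta_0=1/(24pb)$.

By Hoeffding's inequality, w.h.p. the mean of $r(\cdot,1)$ and the mean of all rewards are $1/2+o(1)$, and
$$\frac1S\sum_{s\in\mathcal W}\lambda(s)G(s)\le-\beta_0\rho+o(1).\tag{14}$$
Fix such an MDP that also satisfies Lemma 1 for $\{1,2,3\}^{\mathcal S}$. Fix any configuration, and condition on its initial vectors.

Below, $\|\cdot\|$ is the Euclidean norm. The constants $C$ and those in $O(\cdot)$ do not depend on $\rho$, $S$ or the configuration, whereas constants $K$ may depend on all three. We take $S$ large given $\rho$.

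*Step 2: a drift inequality.* Note that
$$\frac1S\sum_{s\in\mathcal W}v(s)^2=\|\theta_{\mathcal W}\|^2,\qquad\frac1S\sum_{s\in\mathcal W}|v(s)|\le\sqrt\rho\,\|\theta_{\mathcal W}\|.$$
Transition probabilities are at most $C/S$. So, for every $(s,a)$,
$$\sum_{s'}P(s'|s,a)\max_{a'}\phi^T(s',a')\theta=z+O(\sqrt\rho\,\|\theta\|).\tag{15}$$

Let $f_\pi(\theta,\theta^-)$ be the mean update direction in (1) when $\pi\in\Pi(\Phi)$ is replayed. Take $\theta^-=\theta$. The states in $\mathcal W$ contribute $O(\sqrt\rho(1+\|\theta\|))$ to the $z$-coordinate of $f_\pi$. The other states have stationary mass $1-O(\rho)$ and, by Lemma 1, contribute a reward of $1/2+O(\rho)+o(1)$. By (15), the $z$-coordinate is thus
$$-(1-\gamma)(z-z_\circ)+O\big(\sqrt\rho(1+\|\theta\|)\big).$$

For $s\in\mathcal W$, the mean temporal-difference error at $(s,a)$ is $-k_av(s)+O(1+\|\theta\|)$. Since $k_a\ge1$ and $\epsilon/3\le\omega_\pi\le C$, the inner product of $\theta_{\mathcal W}$ with the remaining coordinates of $f_\pi$ is at most
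$$-\frac\epsilon3\|\theta_{\mathcal W}\|^2+C\sqrt\rho\,\|\theta_{\mathcal W}\|(1+\|\theta\|).$$

Let $\vartheta=\theta-(z_\circ,0)$ and $\sigma=\frac12\min\{1-\gamma,\epsilon/3\}$. For small $\rho$, these estimates give
$$\langle\vartheta,f_\pi(\theta,\theta)\rangle\le-2\sigma\|\vartheta\|^2+C\sqrt\rho\,\|\vartheta\|(1+\|\vartheta\|)\le-\sigma\|\vartheta\|^2+C\rho.\tag{16}$$

*Step 3: boundedness.* Let $L_n=1+\|\vartheta_n\|^2+\|D_n\|^2$, and let $\mathcal F_n$ denote the history up to time $n$. The map $f_\pi$ is Lipschitz in $\theta^-$, and $\|\theta_{n+1}-\theta_n\|\le K\alpha_n\sqrt{L_n}$. By (6) and (16),
$$\mathbb E[L_{n+1}|\mathcal F_n]\le L_n-2\sigma\alpha_n\|\vartheta_n\|^2-\Delta\tau_n\|D_n\|^2+K\alpha_n\big(1+\|D_n\|\sqrt{L_n}\big)+K\alpha_n^2L_n.$$
Now use $K\|D_n\|\sqrt{L_n}\le\sigma L_n/2+K^2\|D_n\|^2/(2\sigma)$, together with $\alpha_n/\tau_n\to0$ and $\alpha_n\to0$. For large $n$, we obtain
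$$\mathbb E[L_{n+1}|\mathcal F_n]\le(1-\sigma\alpha_n)L_n+K\alpha_n.$$
Hence $\sup_n\mathbb EL_n<\infty$. By Jensen's inequality, for large $n$ the sequence $\sqrt{L_n}$ has non-positive drift whenever $L_n\ge K/\sigma$.

The increments of $\sqrt{L_n}$ are at most $K(\alpha_n+\tau_n)\sqrt{L_n}$ in size, so their second moments are summable. Thus, a.s., the increments vanish and their martingale part converges. Lemma 9(1), started at a sufficiently late time, shows that $(L_n)$ is a.s. bounded.

Now $D_n\to0$ by (6) and Lemma 10. The noise series below converge a.s., since along a bounded path their conditional variances are bounded by a multiple of $\alpha_n^2$. Applying Lemma 9(2) to $\|\vartheta_n\|^2$ and using (16), we get $\limsup_n\|\vartheta_n\|\le C\sqrt\rho$. In particular, for small $\rho$, $z_n>0$ for all large $n$.

*Step 4: the chattering frequencies.* Fix $s\in\mathcal W$. By (15) and Step 3, for large $n$ the mean temporal-difference error at $(s,a)$ is
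$$r(s,a)-b_a-k_av_n(s)+O(\sqrt\rho).$$
The mean increment of $v_n(s)$ is therefore
$$\alpha_n\sum_{j=0}^\ell\mu_j\,\omega_{\pi_{n-j}}(s)\Big[H_{\pi_{n-j}(s)}(s)-\bar k_{\pi_{n-j}(s)}v_n(s)+O(\sqrt\rho)\Big],\tag{17}$$
where $\bar k_i=pk_i^2+q\sum_ak_a^2\in[1,4]$. Take $\rho$ so small that the error term is at most $1/2$.

Fix any $\delta>0$. If $n$ is large and $v_n(s)>\delta$, all replayed policies play action $2$ at $s$, so (17) is at most $-\epsilon\alpha_n/6$. If $v_n(s)<-\delta$, they all play action $1$, so (17) is at least $\epsilon\alpha_n/6$. Lemma 9(2) gives $v_n(s)\to0$.

Write $\langle X_n\rangle_N=\sum_{n<N}\alpha_nX_n/\sum_{n<N}\alpha_n$. Finitely many initial terms do not affect its limit points. The partial sums of (17) are bounded, because $v_n(s)$ is bounded and its noise series converges. Since $(\alpha_n)$ is non-increasing, removing the lags $j$ changes these sums by a bounded amount. Hence
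$$\limsup_N\big|\langle\omega_{\pi_n}(s)H_{\pi_n(s)}(s)\rangle_N\big|\le C\sqrt\rho.\tag{18}$$

For $i\in\{1,2\}$, direct substitution shows that
$$r(s,i)=r(s,1)+\lambda(s)G(s)-\frac{G(s)\,H_i(s)}{H_1(s)-H_2(s)}.$$
Take $i=\pi_n(s)$, sum over $\mathcal W$, and divide by $S$. The last fraction has magnitude at most one, and $S^{-1}\|\omega_{\pi_n}-\mathbf 1\|_1\le C/\sqrt S$. We may therefore multiply that fraction by $\omega_{\pi_n}(s)$ at a total cost of $o(1)$. Adding the states outside $\mathcal W$ and applying (14), (18) and Lemma 1, we obtain
$$\limsup_N\langle J(\pi_n)\rangle_N\le\frac12-\beta_0\rho+C\rho^{3/2}+o(1).$$
Finally, choose $\rho$ so that also $C\sqrt\rho\le\beta_0/2$, and let $\beta=\beta_0\rho/3$. $\blacksquare$

### 4.3 Proofs of Technical Results (Lemmas 1–3, 9 and 10)

***Proof of Lemma 1.*** The constant $C$ may increase from line to line. A sum of $S$ independent uniform variables is at most $\delta S$ with probability at most $(\delta S)^S/S!\le(e\delta)^S$. Since $\log A=O(S)$, a small constant $\delta$ ensures that w.h.p. all $SA$ row sums of $U$ exceed $\delta S$. This bounds the transition probabilities by $C/S$.

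Add the $A$ constant policies to $\Pi$. Let $U_\pi$ have entries $U(s,\pi(s),s')$, and let $\Gamma_\pi$ be the diagonal matrix of its row sums. Then
$$P_\pi-\bar P=\Gamma_\pi^{-1}\big(U_\pi-\tfrac12\mathbf 1\mathbf 1^T\big)(\mathbb I-\bar P).$$
The middle matrix has independent centered entries in $[-1/2,1/2]$. Apply Hoeffding's inequality to its bilinear form on a $1/4$-net of the unit sphere with at most $9^S$ points. This shows that its norm exceeds $2K\sqrt S$ with probability at most $81^Se^{-2K^2S}$.

For a large constant $K$, a union bound gives $\|P_\pi-\bar P\|_2\le C/\sqrt S$ for all $\pi\in\Pi$. The same bound holds for $P^\epsilon_\pi$, which is a convex combination of these kernels.

Let $P'$ be $P_\pi$ or $P_\pi^\epsilon$, and let $\psi$ be a probability row vector with entries at most $C/S$. Then $\psi P'$ also has entries at most $C/S$, and
$$\|S\psi P'-\mathbf 1^T\|_2=S\|\psi(P'-\bar P)\|_2\le C^2.$$
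Taking $\psi$ stationary gives both upper bounds on $\omega_\pi$. Taking $\psi=S^{-1}\mathbf 1^TP_\pi^k$ shows that, from a uniform initial state, the expected reward at every time is $R(\pi)+O(S^{-1/2})$. This proves the bound on $J-R$.

Lastly, $P(s'|s,a)\ge U(s,a,s')/S$. Keeping only the exploratory transitions in the stationarity equation gives
$$\omega_\pi(s')\ge\epsilon\Big(\frac1{SA}\sum_{s,a}U(s,a,s')-\frac{\|\omega_\pi-\mathbf 1\|_1}S\Big).$$
By Hoeffding's inequality, w.h.p. the right side is $\epsilon(1/2-o(1))$ for all $s'$. $\blacksquare$

***Proof of Lemma 2.*** By Lemma 3 and (2), Lemma 1 applies to $\Pi(\Phi)$. On $B$, the expression (4) equals $v_g+O(1/S)$. Its derivative is $1+O(1/S)$ with respect to $v_g$ and $O(1/S)$ with respect to $z$.

Let $V(s')$ be the largest target-network value at $s'$. Then $\|V\|_\infty=O(1)$, and the mean of $V$ is $\bar v_n+o(1)$. Let $r^\epsilon_\pi(s)$ be the expected reward at $s$ under the $\epsilon$-greedy version of $\pi$. When $\pi$ is replayed, the mean increment of $v_g$ divided by $\eta_n$ is
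$$\frac1{m_g}\sum_{s\in\mathcal S_g}\omega_\pi(s)\big[r_\pi^\epsilon(s)+\gamma(P_\pi^\epsilon V)(s)-v_{g,n}\big]+O(1/S).$$
By Lemma 1, both $\omega_\pi-\mathbf 1$ and $(P_\pi^\epsilon-\bar P)V$ have Euclidean norm $O(1)$. By Cauchy–Schwarz, replacing $\omega_\pi$ by $\mathbf 1$ and $P^\epsilon_\pi$ by $\bar P$ costs $O(m_g^{-1/2})$. Averaging over the lag gives the formula for $F_n^g$.

The same calculation applies to $\mathcal S_0$, with an extra factor $\Lambda$. There the greedy action is always $1$, so w.h.p. the mean of $r^\epsilon_\pi$ over $\mathcal S_0$ is $1/2+o(1)$. The other states contribute $(\Lambda S/m_0)\,O(1/S)=o(1)$ to $F_n^0$. $\blacksquare$

***Proof of Lemma 3.*** Apart from possibly the policy of $\theta=0$, each $\pi\in\Pi(\Phi)$ is the greedy policy of some $\theta^\pi$ with $\|\theta^\pi\|_\infty=1$. This vector lies in one of the $2d$ hyperplanes $\mathcal H=\{\theta:\theta(i)=\pm1\}$. For $\delta>0$, let
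$$\mathcal K(s,a)=\big\{\theta:\ \phi^T(s,a)\theta\ge\phi^T(s,a')\theta+\delta\,\mathbb 1[a'<a]\ \text{ for all }a'\big\}.$$
Every point of $\mathcal K(s,a)$ has greedy action $a$ at $s$. There are finitely many policies, so one choice of $\delta$ ensures that $\theta^\pi\in\mathcal K(s,\pi(s))$ for all $\pi$ and $s$.

Let $\hat\theta$ be the point of minimum Euclidean norm in $\mathcal H\cap\bigcap_s\mathcal K(s,\pi(s))$. Its greedy policy is $\pi$. Within the $(d-1)$-dimensional space $\mathcal H$, the gradient of the squared norm at $\hat\theta$ lies in the cone generated by the active constraint normals. By Carathéodory's theorem, at most $d-1$ of these normals suffice.

Hence $\hat\theta$ is also the minimum-norm point of $\mathcal H\cap\bigcap_{s\in\mathcal T}\mathcal K(s,\pi(s))$ for some $\mathcal T\subseteq\mathcal S$ with $|\mathcal T|\le d-1$. The triple $(\mathcal H,\mathcal T,\pi|_{\mathcal T})$ determines $\hat\theta$, and so determines $\pi$. Counting these triples proves the bound. $\blacksquare$

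***Proof of Lemma 9.*** For part 1, suppose $n\le N$ is the first time after $n_0$ with $X_n>b+w$. Let $i<n$ be the last time with $X_i\le b$. The drift is non-positive at times $i+1,\dots,n-1$. Hence $X_n\le X_{i+1}+w/2\le b+w$, a contradiction.

For part 2, assume by symmetry that the drift is positive. Suppose $X\in\mathcal I$ is a limit point, and choose $w>0$ with $[X-3w,X+3w]\subset\mathcal I$. At some arbitrarily late time, $X_n\ge X-w$. By part 1 applied to $-X_n$, the sequence never again falls below $X-2w$.

It cannot remain in $[X-2w,X+2w]$, since $\sum\eta_n=\infty$ and $\sum\xi_n$ converges. So it exceeds $X+2w$ at some time, after which part 1 keeps it at or above $X+w$. This contradicts the choice of $X$. $\blacksquare$

***Proof of Lemma 10.*** We use the Robbins–Siegmund theorem [14] in the following form. Let $W_n$ and $W_n'$ be non-negative and adapted, and suppose
$$\mathbb E[W_{n+1}|\mathcal F_n]\le(1+\varepsilon_n)W_n-W_n'+\varepsilon_n'$$
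for summable non-negative sequences $(\varepsilon_n)$ and $(\varepsilon_n')$. Then, a.s., $W_n$ converges and $\sum W_n'<\infty$.

Fix $\delta>0$, and choose $n_1$ such that $\alpha_n\le\delta\Delta\tau_n$ for $n\ge n_1$. Let $Y_{n_1}=Z_{n_1}$ and $Y_{n+1}=(1-\tau_n\zeta_{n+1})Y_n+\delta\Delta\tau_n$. Then $0\le Z_n\le Y_n$, and
$$Y_{n+1}-\delta=(1-\Delta\tau_n)(Y_n-\delta)+\tau_n(\Delta-\zeta_{n+1})Y_n.$$
So $W_n=(Y_n-\delta)^2$ satisfies
$$\mathbb E[W_{n+1}|\mathcal F_n]\le(1+2\tau_n^2)W_n-\Delta\tau_nW_n+2\delta^2\tau_n^2.$$
Since $\sum\tau_n=\infty$, the theorem gives $W_n\to0$ a.s. Thus $\limsup_nZ_n\le\delta$ a.s., and $\delta$ was arbitrary. $\blacksquare$

## 5 Discussion and Future Directions

The failures identified in [2, 5] do not require a coincidence between the features and the MDP. Under the random model of [2], fixed features can make deterioration almost certain, and can drive the value arbitrarily close to the limit that their number allows. An average-case improvement guarantee for linear DQN on this model must therefore place assumptions on the features.

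Our results are asymptotic in $S$, use designed features, and adopt the idealized replay of [2]. They do not explain the particular $10\times10$ neural-network experiment reported there. Two questions remain open. Can the near-worst value of Theorem 4 be combined with the uniformity over configurations of Theorem 7? And does the same mechanism, in which low rewards halt a rising value estimate, operate with random or learned features?
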